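\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Gap-free and trace-free bounds for\\ Principal Component Analysis in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the Gram operator of a random vector in a Hilbert space, assuming only that its marginals have kurtosis at most $\kappa$. From $n$ observations we construct estimators, with no tuning parameter, such that for every index $i$ and every $\delta>0$
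\[
\PP\bigl(|\widehat\lambda_i-\lambda_i|>\delta\bigr)\le \frac{C\kappa}{n}\sum_j\frac{\lambda_j^2}{(|\lambda_j-\lambda_i|+\delta)^2}.
\]
The bound requires no eigengap and contains no trace, dimension or logarithm. For bounded $\kappa$, the sample size it prescribes is optimal for every spectrum when $i=1$, and when $i\le n$ and $\delta$ is below the gap around $\lambda_i$. The estimators count eigenvalues by means of smooth cut-offs of data-driven width, applied to a debiased determinant of the kernel matrix. The same construction estimates bilinear forms of spectral projectors and of smooth cut-offs at the rate $n^{-1/2}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Principal Component Analysis (PCA) summarizes a distribution by the spectral decomposition of its second moments. The eigenvalues say how much variance each component carries, and they are used to decide where the spectrum should be cut.

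Let $X$ be a random vector of law $\mathrm P$ in a separable real Hilbert space $\HH$, with $0<\E\|X\|^2<\infty$. We observe independent copies $X_1,\dots,X_n$ and we want to estimate the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the Gram operator
\[
G=\E\bigl(XX^\top\bigr),
\]
which is the covariance operator if $X$ is centered. Our only hypothesis is
\begin{equation}\label{kurt}
\E\langle\theta,X\rangle^4\le\kappa\,(\theta^\top G\theta)^2,\qquad\theta\in\HH .
\end{equation}

Under \eqref{kurt}, Giulini~\cite{Giu} estimates each $\lambda_i$, without any eigengap, with an error of order $(\kappa\lambda_i\Tr(G)/n)^{1/2}$. She also proposes smooth cut-offs of the spectrum as a gap-free substitute for projectors. Robust estimation of $G$ in operator norm is now well understood \cite{CG,AZ,OR}, and the affine invariant estimator of \cite{OsR} replaces $\Tr(G)$ by $\sum_j\min\{\lambda_i,\lambda_j\}$, up to logarithms. These results deduce the accuracy of the eigenvalues from that of the operator, so they all pay for a trace. Relative perturbation theory \cite{JW} gives finer bounds for separated empirical eigenvalues, but these have a bias of order $n^{-1}\sum_{j\ne i}\lambda_i\lambda_j/(\lambda_i-\lambda_j)$; see also \cite{DLH}.

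More can be done in more structured models. When $X$ is a linear image of independent coordinates, one can invert the Marchenko--Pastur equation \cite{ElK,Mes,Dei} or estimate spectral moments \cite{KV}. Gaussian sketches of size $n$ determine all the eigenvalues of a symmetric matrix up to its Frobenius norm divided by $\sqrt n$ \cite{SW}. For Gaussian data with a fixed relative gap, linear functionals of eigenvectors can be estimated efficiently if $\Tr(G)=o(n\lambda_1)$ \cite{KLN}. General bias reduction methods \cite{KL,CK} go beyond the Gaussian case. They rely on a smooth functional and on an accurate preliminary estimate of $G$, and neither is available for an eigenvalue without a gap when the trace is large.

We show that, under \eqref{kurt} alone, every eigenvalue can be estimated within $\delta$ from a sample of size of order $\kappa N(\lambda_i,\delta)$, where
\begin{equation}\label{defN}
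N(x,\delta)=\sum_j\frac{\lambda_j^2}{(|\lambda_j-x|+\delta)^2}.
\end{equation}
The term $j=i$ is the cost of estimating $\lambda_i$ when its eigenvector is known. Each of the other eigenvalues is charged according to its distance from $\lambda_i$. In particular the Frobenius norm replaces the trace. If $\lambda_j=j^{-\alpha}$, the relative error on $\lambda_i$ is of order $n^{-1/2}+i/n$ for any $\alpha>1/2$, whereas the robust bounds above give at best $(i/n)^{1/2}$, and are dimension-free only for $\alpha>1$.

Several ingredients have antecedents. Deleting the diagonal of the kernel matrix goes back at least to \cite{KG}. Our system \eqref{system} has the form of the adaptive TAP equations of \cite{OW}. Correcting the bias of a random inverse by leverage-dependent weights is studied in \cite{NLLM}, following \cite{DLDM}. Following a resolvent through successive rank-one updates, or along a martingale, is inspired by \cite{SV,vSW}. To our knowledge, the new elements are the control of \eqref{system} on arbitrary complex domains under four moments, and the extraction of individual eigenvalues from it without a gap.

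Section~\ref{prelim} introduces the debiased determinant and resolvent. Section~\ref{eig} contains the main result (Proposition~\ref{main}) and a lower bound (Proposition~\ref{lower}). Projectors are treated in Section~\ref{pca} and smooth cut-offs in Section~\ref{cut}. The remaining proofs are in Section~\ref{proofs} and Appendix~\ref{app}.

\section{Preliminaries}\label{prelim}

The letters $C,c$ denote positive universal constants that may change at each occurrence. We complexify $\HH$ and write $u^\top v$ for the \emph{bilinear} extension of the inner product. The Frobenius norm is $\|\cdot\|_F$. Let $p_j$ be orthonormal eigenvectors associated with the positive eigenvalues of $G$. If the rank is finite, we complete the sequences by $\lambda_j=0$, $p_j=0$. Put
\[
\bar G=\frac1n\sum_{k=1}^nX_kX_k^\top,\qquad \bar\lambda_j=p_j^\top\bar Gp_j,\qquad R(z)=(z-G)^{-1}.
\]
The variables $\bar\lambda_j$ are not observed. They satisfy $\E(\bar\lambda_j-\lambda_j)^2\le\kappa\lambda_j^2/n$.

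Let $K$ be the $n\times n$ matrix with $K_{kl}=\langle X_k,X_l\rangle/n$ for $k\ne l$ and $K_{kk}=0$. For $z\ne0$ we look for $a\in\mathbb C^n$ such that
\begin{equation}\label{system}
Q=\bigl(\diag(a)-K/z\bigr)^{-1}\quad\text{satisfies}\quad Q_{kk}=1,\qquad k=1,\dots,n.
\end{equation}
A solution is \emph{regular} if the Jacobian matrix $-(Q_{kl}^2)$ of this system is invertible. At $z=\infty$, the vector $(1,\dots,1)$ is a regular solution. Join $z$ to $\infty$ by the vertical half-line that goes away from the real axis (upwards if $z$ is real). We define $a(z)$ and $Q(z)$ by following the solution continuously from $\infty$ along this half-line, through regular solutions. By the implicit function theorem this continuation, if it exists, is unique and locally analytic. We then set
\begin{align*}
\widehat\Psi(z)&=\log\det\bigl(\diag a(z)-K/z\bigr)-\sum_{k=1}^n\bigl(a_k(z)-1\bigr),\\
\widehat R(z)&=\frac Iz+\frac1{nz^2}\sum_{k,l=1}^nQ_{kl}(z)X_kX_l^\top,
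\end{align*}
where the logarithm is continued from $\widehat\Psi(\infty)=0$. Any statistic below is set to $0$ when it is not defined.

To motivate \eqref{system}, suppose that $X_k$ receives the weight $(1+X_k^\top R(z)X_k/n)^{-1}$ in the empirical Gram operator. This nearly cancels the denominator in the Sherman--Morrison formula, which is the source of the bias of the empirical resolvent. These weights are unknown, and \eqref{system} is an observable equation that nearly characterizes them.

Call a closed subset $D$ of the Riemann sphere \emph{admissible} if it contains $\infty$, contains neither $0$ nor any $\lambda_j$, and contains the above half-line for each of its finite points. Define
\[
N(D)=\sum_j\frac{\lambda_j^2}{\dist(\lambda_j,D)^2}.
\]

\begin{prop}\label{expansion}
Let $D$ be admissible, $\rho=\kappa N(D)/n$ and $0<\eta\le10^{-4}$. There is an event $\Omega$ with $\PP(\Omega^c)\le C\rho^2/\eta^2$ on which the following holds. The functions $a$ and $Q$ are defined and continuous on $D$ and analytic in its interior, and for every non-real $z\in D$
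\begin{equation}\label{detexp}
\widehat\Psi(z)=\sum_j\Bigl[\log\Bigl(1-\frac{\lambda_j}z\Bigr)+\frac{\lambda_j-\bar\lambda_j}{z-\lambda_j}+\frac{\bar\lambda_j}z\Bigr]+\omega(z),\qquad|\omega(z)|\le C\eta .
\end{equation}
Moreover, for any $z\in D$ and $u,v\in\HH$, writing $R=R(z)$,
\begin{equation}\label{resexp}
\E\Bigl[\one_\Omega\bigl|u^\top\bigl(\widehat R(z)-R-R(\bar G-G)R\bigr)v\bigr|\Bigr]\le C\sqrt{\frac{\kappa\eta}n}\,\|G^{1/2}Ru\|\,\|G^{1/2}Rv\|.
\end{equation}
\end{prop}

The proof is in Section~\ref{pfexp}. Both statistics thus behave as if perturbation theory stopped at the first order. Since the error in \eqref{detexp} is a small constant, it can detect a single eigenvalue among arbitrarily many.

\section{Estimation of the eigenvalues}\label{eig}

We first estimate the number of eigenvalues above a level $x>0$. For a width $0<\tau\le x$ and $\lambda>0$, let
\[
Y(\lambda)=\frac{\lambda^2-x^2}{2\lambda},\qquad
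w_\tau(\lambda)=\frac{\tau^2}{Y(\lambda)^2+\tau^2},\qquad
f_\tau(\lambda)=\frac8{3\pi}\int_{-\infty}^{Y(\lambda)/\tau}\frac{dv}{(1+v^2)^3},
\]
and let $Y(0)=-\infty$, $w_\tau(0)=f_\tau(0)=0$. The function $f_\tau$ is a smooth cut-off at $x$. If $w_\tau=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$, then $\min\{f_\tau,1-f_\tau\}=\frac8{3\pi}\int_0^\alpha\sin^4$. This integral lies between $\frac15\sin^5\alpha$ and $\sin^5\alpha$, so that
\begin{equation}\label{tails}
\tfrac16\,w_\tau^{5/2}\le\min\{f_\tau,1-f_\tau\}\le w_\tau^{5/2}.
\end{equation}
For $f=f_\tau$ and $f=w_\tau^2$, the derivative $f'$ is a rational function that vanishes at $0$ and $\infty$, with poles at $\pm\ii\tau\pm\sqrt{x^2-\tau^2}$. We estimate $\sum_jf(\lambda_j)$ by
\[
\widehat{\Tr}\,f=\sum_{z\text{ pole of }f'}\Res_z\bigl(f'\,\widehat\Psi\bigr),
\]
which is real by conjugation symmetry. Put $\widehat U(\tau)=\widehat\Tr\,w_\tau^2$. Given $0<h\le x$, let $\widehat\tau$ be the first $\tau$ in the sequence $h,h/2,h/4,\dots$ such that
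\begin{equation}\label{stop}
\widehat U(\tau)+\tfrac18\ge1000\,\bigl(1+\widehat U(h)\bigr)(\tau/h)^4 .
\end{equation}
Our count is $\widehat c(x,h)=\widehat\Tr\,f_{\widehat\tau}$. The rule \eqref{stop} sharpens the cut-off until the smoothing error is either negligible or due mostly to eigenvalues within $h$ of $x$.

We then locate $\lambda_i$ by a dyadic search. Start with $y=0$ and with $\ell$ the smallest integer power of $2$ such that $\ell\ge2\Tr(\bar G)$; if $\bar G=0$, take $\ell=\widehat\lambda_i=0$. At each step put $h=\ell/4$ and proceed as follows.
\begin{enumerate}
\item If $\widehat c(y+h,h)>i-\frac12$, replace $y$ by $y+\ell/2$.
\item Otherwise, if $y>0$ and $\widehat c(y-h,h)\le i-\frac12$, replace $y$ by $y-\ell/2$.
\item In all cases, replace $\ell$ by $\ell/2$.
\end{enumerate}
Let $\widehat\lambda_i$ be the limit of $y$. It depends only on the inner products of the observations, so it applies to kernel PCA. It uses neither $\kappa$ nor a target accuracy.

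\begin{prop}\label{main}
Under \eqref{kurt}, for every $n\ge1$, $i\ge1$ and $\delta>0$,
\[
\PP\bigl(|\widehat\lambda_i-\lambda_i|>\delta\bigr)\le\frac{C\kappa}n\,N(\lambda_i,\delta).
\]
\end{prop}

\begin{proof}
Write $N=N(\lambda_i,\delta)$ and $g_j=|\lambda_j-\lambda_i|+\delta$. For a given level $x$, put
\[
U(\tau)=\sum_jw_\tau(\lambda_j)^2,\qquad V(\tau)=\sum_jw_\tau(\lambda_j)^{5/2},\qquad S(\tau)=\sum_jf_\tau(\lambda_j).
\]

\emph{Step 1: one deterministic domain for the whole search.}
Let $\mathcal X$ be the set of pairs $(x,h)$ such that $h\ge\delta/8$ is an integer power of $2$, $x$ is a positive odd multiple of $h$ and $|x-\lambda_i|\le5h$. There are at most six pairs for each $h$, and they satisfy
\begin{equation}\label{gj}
g_j\le|\lambda_j-x|+13h .
\end{equation}
For such a pair put $b=1000(1+U(h))$, and let $\tau_*$ be the first $\tau$ in $h,h/2,\dots$ with $U(\tau)+\frac18\ge2b(\tau/h)^4$. Then $\tau_*<h$ and, since $U$ is non-decreasing,
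\begin{equation}\label{taustar}
U(\tau_*)\le U(2\tau_*)\le32\,b\,(\tau_*/h)^4 .
\end{equation}
Define
\[
D=\{\infty\}\cup\bigcup_{(x,h)\in\mathcal X}\Bigl\{z:\ 250\,|\im z|\ge\tau_*+\bigl||\re z|-x\bigr|\Bigr\}.
\]
A point $z$ of the set indexed by $(x,h)$ satisfies $251|z-\lambda|\ge|\lambda-x|+\tau_*$ for all $\lambda\ge0$. In particular the union is locally finite, $D$ is admissible, and
\[
N(D)\le C\sum_j\sup_{(x,h)\in\mathcal X}\frac{\lambda_j^2}{(|\lambda_j-x|+\tau_*)^2}.
\]
We claim that $N(D)\le CN$. If $|\lambda_j-x|\ge h/2$, the ratio is at most $C\lambda_j^2/g_j^2$ by \eqref{gj}. It remains to sum the other ratios over both $j$ and $(x,h)$.

Fix a pair and let $q$ be the number of indices with $|\lambda_j-x|<h/2$. These indices satisfy $x/2\le\lambda_j\le3x/2$ and $|Y(\lambda_j)|\le\frac32|\lambda_j-x|\le h$, so that $q\le4U(h)$. If $q\ge1$, the Cauchy--Schwarz inequality and \eqref{taustar} bound the sum of their ratios by
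\[
\frac{Cx^2}{\tau_*^2}\sqrt{q\,U(\tau_*)}\le\frac{Cx^2}{h^2}\sqrt{q\,(1+U(h))}\le\frac{Cx^2}{h^2}\,U(h).
\]
Considering separately $\lambda\ge x/2$ and $\lambda<x/2$, we see that
\[
(\lambda^2-x^2)^2+4\lambda^2h^2\ge c\,(\lambda+x)^2(|\lambda-x|+h)^2 .
\]
With \eqref{gj} this gives
\[
\frac{x^2}{h^2}\,w_h(\lambda_j)^2\le C\,\frac{x^2\lambda_j^4}{(\lambda_j+x)^4}\,\frac{h^2}{(g_j+h)^4}\le\frac{C\lambda_j^2h^2}{(g_j+h)^4}.
\]
The sum of the right-hand side over all powers $h$ of $2$ is at most $C\lambda_j^2/g_j^2$, and the claim follows.

\smallskip
\emph{Step 2: accuracy of the estimated traces.}
Put $\Delta_j=\dist(\lambda_j,D)$ and $\Xi=\sum_j(\bar\lambda_j-\lambda_j)^2/\Delta_j^2$, so that $\E\,\Xi\le\kappa N(D)/n$. Let $\eta$ be a small universal constant. We may assume $\kappa N\le n$. Outside an event of probability $C\kappa N/n$, the event of Proposition~\ref{expansion} holds and $\Xi\le\eta^2$. We assume both from now on.

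Take $(x,h)\in\mathcal X$, $\tau_*\le\tau\le h$ and $f\in\{w_\tau^2,f_\tau\}$. For real $\lambda$, the residues of $f'(z)/(z-\lambda)$ at the poles of $f'$ add up to $-f'(\lambda)$. Integrating in $\lambda$, those of $f'(z)\log(1-\lambda/z)$ add up to $f(\lambda)$. Since $f'(0)=0$, equation \eqref{detexp} yields
\begin{equation}\label{trexp}
\widehat\Tr\,f=\sum_jf(\lambda_j)+\sum_jf'(\lambda_j)(\bar\lambda_j-\lambda_j)+\sum_z\Res_z(f'\omega).
\end{equation}
Write $f=\varphi(Y/\tau)$, where $\varphi$ is one of two fixed functions and $\varphi'$ has poles only at $\pm\ii$.

Suppose that $|Y(z)\mp\ii\tau|\le\tau/2$. Then $|Y(z)|\le3x/2$, hence $x/4\le|z|\le4x$. From $\im Y=\frac12(1+x^2/|z|^2)\im z$ we get $|\im z|\ge\tau/17$. From $|z-x||z+x|=2|zY|\le12x\tau$ we get $\bigl||\re z|-x\bigr|\le12\tau$. So $z$ is an interior point of $D$. The last term of \eqref{trexp} is therefore
\[
\frac1{2\pi\ii}\sum_\pm\oint_{|v\mp\ii|=1/2}\varphi'(v)\bigl[\omega(z_1(v))+\omega(z_2(v))\bigr]dv,
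\]
where $z_1(v),z_2(v)$ are the two roots of $Y(z)=\tau v$. Its modulus is at most $C\eta$.

For the middle term, we have $\Delta_j\le|\lambda_j-x|+\tau$ because $x+\ii\tau\in D$, and
\[
Y'(\lambda)\,(|\lambda-x|+\tau)/\tau\le10/w_\tau(\lambda),\qquad\lambda>0 .
\]
Indeed, $Y'\le5/2$ and $|\lambda-x|\le2|Y|$ if $\lambda\ge x/2$, while $Y'\le5Y^2/x^2$ if $\lambda<x/2$. Hence $|f'(\lambda_j)|\Delta_j$ is at most $Cw_\tau(\lambda_j)^{3/2}$ for $f=w_\tau^2$, and at most $Cw_\tau(\lambda_j)^2$ for $f=f_\tau$. By the Cauchy--Schwarz inequality, the middle term is at most $C\eta\sqrt{U(\tau)}$ and $C\eta\sqrt{V(\tau)}$ respectively. We fix $\eta$ so small that
\begin{equation}\label{acc}
|\widehat U(\tau)-U(\tau)|\le\frac{1+U(\tau)}{100},\qquad|\widehat\Tr\,f_\tau-S(\tau)|\le\frac{1+V(\tau)}{100}.
\end{equation}

\smallskip
\emph{Step 3: the counts are on the correct side.}
We show that for every $(x,h)\in\mathcal X$
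\begin{equation}\label{test}
\lambda_i\ge x+h\ \Longrightarrow\ \widehat c(x,h)>i-\tfrac12,\qquad
\lambda_i\le x-h\ \Longrightarrow\ \widehat c(x,h)<i-\tfrac12 .
\end{equation}
By \eqref{acc}, condition \eqref{stop} holds at $\tau_*$, so that $\widehat\tau\ge\tau_*$. By \eqref{acc} again, $U(\widehat\tau)+\frac18\ge\frac b2(\widehat\tau/h)^4$. In the rest of this step $U,V,S$ are evaluated at $\widehat\tau$.

If $U\le1/4$, then \eqref{tails} gives $|S-\#\{j:\lambda_j>x\}|\le V\le1/4$, and \eqref{test} follows from \eqref{acc}.

If $U>1/4$, then $U\ge\frac b3(\widehat\tau/h)^4$. Let $J=\{j:|Y(\lambda_j)|\ge h/2\}$, and denote partial sums by subscripts. The set $J$ contains every $j$ with $|\lambda_j-x|\ge h$. On $J$ we have $w_{\widehat\tau}\le5(\widehat\tau/h)^2w_h$, so that
\[
U_J\le25(\widehat\tau/h)^4U(h)\le0.075\,U,\qquad\text{hence}\qquad U_J\le U_{J^c}/12 .
\]
Every value of $w_{\widehat\tau}$ on $J$ is smaller than every value on $J^c$. Therefore $V_J\le V_{J^c}/12$ as well. If $\lambda_i\ge x+h$, all the indices $j\le i$ belong to $J$, and \eqref{tails} gives
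\[
S\ge i-V_J+V_{J^c}/6\ge i+V/13 .
\]
If $\lambda_i\le x-h$, all the indices $j\ge i$ belong to $J$, and
\[
S\le i-1-V_{J^c}/6+V_J\le i-1-V/13 .
\]
In both cases \eqref{acc} implies \eqref{test}.

\smallskip
\emph{Step 4: the search.}
The point $y$ is always a non-negative multiple of $\ell$. Suppose that $|y-\lambda_i|\le\ell$ and $\ell\ge\delta/2$. The pairs queried then belong to $\mathcal X$. By \eqref{test}, a move upwards implies $\lambda_i>y$, a move downwards implies $\lambda_i<y$, and no move implies $|y-\lambda_i|\le\ell/2$. So the inequality $|y-\lambda_i|\le\ell$ is preserved. If it holds initially, it still holds the first time that $\ell<\delta/2$. The later moves add up to at most $\ell$, and hence $|\widehat\lambda_i-\lambda_i|\le\delta$.

If it fails initially, then $0\le\widehat\lambda_i\le\ell<\lambda_i$. This matters only when $\lambda_i>\delta$, in which case $N\ge1$. It then forces $\bar\lambda_i\le\Tr(\bar G)<\lambda_i/2$, an event of probability at most $4\kappa/n\le4\kappa N/n$.
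\end{proof}

The usual median device gives exponential confidence and some resistance to outliers.

\begin{cor}\label{median}
Let $0<\epsilon<1$ and $32\log(1/\epsilon)\le m\le n$. Let $\widetilde\lambda_i$ be a median of the estimators $\widehat\lambda_i$ computed on $m$ disjoint blocks of size $\lfloor n/m\rfloor$. If $n\ge C\kappa\,mN(\lambda_i,\delta)$, then $|\widetilde\lambda_i-\lambda_i|\le\delta$ with probability at least $1-\epsilon$. This remains true if at most $m/4$ observations are modified arbitrarily.
\end{cor}

\begin{proof}
Each block fails with probability at most $1/8$. By Hoeffding's inequality, fewer than $m/4$ blocks fail, except with probability $e^{-m/32}$. After the modification, more than half of the blocks are still accurate.
\end{proof}

We make the bound explicit in three situations.

\begin{cor}\label{cases}
In the setting of Corollary~\ref{median}, put $\nu=n/(\kappa m)$. Each of the following inequalities holds with probability at least $1-\epsilon$.
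\begin{enumerate}
\item For any spectrum, $|\widetilde\lambda_i-\lambda_i|\le C\|G\|_F/\sqrt\nu$. If $i\le c\nu$, then
\[
|\widetilde\lambda_i-\lambda_i|\le C\Bigl(\frac1\nu\sum_j\min\{\lambda_i,\lambda_j\}^2\Bigr)^{1/2}.
\]
\item If $\lambda_i>0$ is simple and $\sum_{j\ne i}\lambda_j^2/(\lambda_j-\lambda_i)^2\le c\nu$, then $|\widetilde\lambda_i-\lambda_i|\le C\lambda_i/\sqrt\nu$.
\item Let $G$ have any rank $d$, with $\lambda_j=j^{-\alpha}$ for $j\le d$ and $\alpha>1/2$. If $i\le\min\{d,c_\alpha\nu\}$, then $|\widetilde\lambda_i-\lambda_i|\le C_\alpha\lambda_i(\nu^{-1/2}+i/\nu)$.
\end{enumerate}
\end{cor}

\begin{proof}
Each term of $N(\lambda_i,\delta)$ is at most $\lambda_j^2/\delta^2$. For $j<i$ it is also at most $\max\{1,\lambda_i^2/\delta^2\}$. This gives the first item. For the second, drop $\delta$ from the terms $j\ne i$. For the third, let $\delta=\theta\lambda_i$ with $\theta\le1$. The indices outside $[i/2,2i]$ contribute at most $C_\alpha i$. The others contribute at most $C_\alpha\sum_j(|j-i|/i+\theta)^{-2}\le C_\alpha(\theta^{-2}+i/\theta)$.
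\end{proof}

The factor $\log(1/\epsilon)$ multiplies the complexity here, while it is added to it in \cite{Giu,AZ,OR}. Those bounds can therefore be better at very high confidence levels. At a fixed level, the next result shows that $N(\lambda_i,\delta)$ is the right complexity.

\begin{prop}\label{lower}
Let $G$ and $\delta>0$ be given. Assume either that $i=1$, or that $2\le i\le n$ and $\delta<\min\{\lambda_{i-1}-\lambda_i,\lambda_i-\lambda_{i+1}\}$. If $N(\lambda_i,\delta)\ge Cn$, there is a finite family $\mathcal G$, made of $G$ and of non-negative rank-one perturbations of $G$, such that every estimator $T$ satisfies
\[
\max_{G'\in\mathcal G}\ \mathcal N(0,G')^{\otimes n}\bigl(|T-\lambda_i(G')|\ge\delta/2\bigr)\ge\frac38 .
\]
For each $G'\in\mathcal G$, the sum \eqref{defN} computed for $G'$ at $(\lambda_i(G'),\delta)$ is at most $2+4N(\lambda_i,\delta)$.
\end{prop}

The proof is in Section~\ref{pflower}. The last assertion shows that the alternatives are no more complex than $G$, up to a constant. In a spiked model, the condition has the order of the phase transition of \cite{BBP,OMH}. We do not claim optimality for an index in the middle of a cluster of eigenvalues.

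\section{PCA with an eigengap}\label{pca}

Assume now that $g=\lambda_r-\lambda_{r+1}>0$, and let $\Pi_r=\sum_{i\le r}p_ip_i^\top$. Section~\ref{eig} tells us where the gap is. We put $\widehat\mu=(\widehat\lambda_r+\widehat\lambda_{r+1})/2$ and
\[
\widehat\Pi_r=-\frac1{2\pi}\int_{\mathbb R}\Bigl(\widehat R(\widehat\mu+\ii y)-\frac I{\widehat\mu+\ii y}\Bigr)dy .
\]
This operator need not be a projector. It is meant to estimate the bilinear forms $u^\top\Pi_rv$. The first-order perturbation term of $\Pi_r$ is
\[
\Lambda_r=\sum_{i\le r<j}\frac{p_i^\top\bar Gp_j}{\lambda_i-\lambda_j}\bigl(p_ip_j^\top+p_jp_i^\top\bigr).
\]

\begin{prop}\label{proj}
Let $\mu=(\lambda_r+\lambda_{r+1})/2$ and assume that $\rho=\kappa N(\mu,0)/n\le1$. There is an event $\Omega$ of probability at least $1-C\rho$ such that, for all unit vectors $u,v$,
\[
\E\Bigl[\one_\Omega\bigl|u^\top(\widehat\Pi_r-\Pi_r-\Lambda_r)v\bigr|\Bigr]\le C\rho^{1/4}\,\frac{\lambda_r}g\sqrt{\frac\kappa n},
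\qquad\E|u^\top\Lambda_rv|\le C\,\frac{\lambda_r}g\sqrt{\frac\kappa n}.
\]
\end{prop}

The proof is in Section~\ref{pfpca}. If $\kappa$ and $\lambda_r/g$ are bounded and $\rho\to0$, the error is an average of centered independent variables plus $o_{\PP}(n^{-1/2})$, as in fixed dimension. The corresponding result of \cite{KLN} assumes Gaussian data, a simple eigenvalue and $\Tr(G)=o(n\lambda_1)$.

\section{PCA with a smooth cut-off}\label{cut}

When there is no gap we follow \cite{Giu} and replace the projector by a smooth function of $G$. For a level $\mu>0$ and a width $L>0$, take $f(\lambda)=(1+e^{(\mu-\lambda)/L})^{-1}$. Its poles are the points $z_k=\mu+\ii\pi L(2k+1)$, $k\in\mathbb Z$. Define
\[
\widehat f=f(0)I-L\sum_{k\in\mathbb Z}\Bigl(\widehat R(z_k)-\frac I{z_k}\Bigr),\qquad
\Lambda_f=-L\sum_{k\in\mathbb Z}R(z_k)(\bar G-G)R(z_k).
\]
The operator $\Lambda_f$ is the derivative of $f$ at $G$ in the direction $\bar G-G$.

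\begin{prop}\label{smooth}
Assume that $\rho=\kappa N(\mu,L)/n\le1$. There is an event $\Omega$ of probability at least $1-C\rho$ such that, for all unit vectors $u,v$,
\[
\E\Bigl[\one_\Omega\bigl|u^\top(\widehat f-f(G)-\Lambda_f)v\bigr|\Bigr]\le C\rho^{1/4}\Bigl(1+\frac\mu L\Bigr)\sqrt{\frac\kappa n},
\qquad\E|u^\top\Lambda_fv|\le C\Bigl(1+\frac\mu L\Bigr)\sqrt{\frac\kappa n}.
\]
\end{prop}

The proof is in Section~\ref{pfpca}. Since $N(\mu,L)\le\|G\|_F^2/L^2$, any width $L\ge C\|G\|_F\sqrt{\kappa/n}$ can be used, whatever the spectrum.

\section{Proofs}\label{proofs}

Most of this section is devoted to Proposition~\ref{expansion}. We begin with a deterministic lemma that turns an approximate solution of \eqref{system} into an exact one. For a vector or a matrix, $|\cdot|_p$ is the $\ell^p$ norm of its entries.

\begin{lem}\label{stab}
Let $B$ be a complex $n\times n$ matrix with $B^{-1}=I+M$, where $|M|_4\le1/20$ and $|\diag M|_2\le\eta\le10^{-4}$. For $|t|_2\le1/100$, the matrix $B+\diag(t)$ has an inverse $I+M(t)$, with $|M(t)|_4\le1/10$. The map $t\mapsto t+\diag M(t)$ is a $\frac12$-contraction of this ball into itself, and its fixed point satisfies $|t|_2\le2\eta$.
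\end{lem}

\begin{proof}
Let $T=\diag(t)$. By H\"older's inequality,
\begin{equation}\label{holder}
\|T\|_{\ell^4\to\ell^{4/3}}\le|t|_2,\qquad\|I+A\|_{\ell^{4/3}\to\ell^4}\le1+|A|_4 .
\end{equation}
Hence $I+TB^{-1}$ is invertible, and so is $B+T$. H\"older's inequality also gives, for any matrices $A,A'$,
\begin{align*}
|(I+A)T(I+A')|_4&\le(1+|A|_4)(1+|A'|_4)\,|t|_2,\\
\bigl|\diag\bigl((I+A)T(I+A')\bigr)-t\bigr|_2&\le\bigl(|A|_4+|A'|_4+|A|_4|A'|_4\bigr)|t|_2 .
\end{align*}
We apply these to $M(t)-M(t')=-(I+M(t))(T-T')(I+M(t'))$. The first one, with $t'=0$, gives $|M(t)|_4\le0.05+0.0105\,(1+|M(t)|_4)$, hence $|M(t)|_4\le0.1$. The second one then shows that the map is $0.21$-Lipschitz. Its value at $0$ has norm at most $\eta$, and the remaining assertions follow.
\end{proof}

\subsection{Proof of Proposition~\ref{expansion}}\label{pfexp}

We show that the unobserved vector
\[
a^0_k(z)=1+\frac1nX_k^\top\Bigl(R(z)-\frac Iz\Bigr)X_k,\qquad k=1,\dots,n,
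\]
is an approximate solution of \eqref{system}, uniformly on $D$. To do so, we replace $G$ by the weighted observations, one at a time. Functions of $z\in D$ are measured with the norm $\|\cdot\|_*$ of Lemma~\ref{chain}, which is submultiplicative and dominates the supremum. We write $\E_k$ for the expectation given $X_1,\dots,X_k$.

\paragraph{The interpolation.}
Let $\mathbf X_k$ be the operator on $\mathbb C^k$ with columns $X_l/\sqrt n$, $l\le k$. On $\HH\oplus\mathbb C^k$, consider
\[
\LL_k=\begin{pmatrix}z-(1-k/n)G&-\mathbf X_k\\[2pt]-\mathbf X_k^\top&\diag\bigl(1+X_l^\top RX_l/n\bigr)_{l\le k}\end{pmatrix}.
\]
Let $\LL_k'$ be obtained by adding $G/n$ to the upper left block. Then $\LL_{k+1}$ is $\LL_k'$ with one more row and column. At the two ends, $\LL_0^{-1}=R$ and, when $\LL_n$ is invertible,
\begin{equation}\label{end}
\LL_n^{-1}=\begin{pmatrix}I/z+\mathbf X_nQ^0\mathbf X_n^\top/z^2&\mathbf X_nQ^0/z\\[2pt]Q^0\mathbf X_n^\top/z&Q^0\end{pmatrix},\qquad Q^0=\bigl(\diag(a^0)-K/z\bigr)^{-1}.
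\end{equation}

Equip the disjoint union $\mathcal S_k=\HH\sqcup\{1,\dots,k\}$ with the measure $\mu_k$ that equals $\mathrm P$ on $\HH$ and gives mass $1/n$ to each integer. Identify the integer $l$ with $\sqrt n$ times the $l$-th basis vector of $\mathbb C^k$. Let $J$ be the projector on $\mathbb C^k$, and define the symmetric kernels
\[
\Gamma_k(x,y)=x^\top(\LL_k^{-1}-J)y,\qquad\Gamma_k'(x,y)=x^\top\bigl((\LL_k')^{-1}-J\bigr)y,\qquad x,y\in\mathcal S_k .
\]
When the inverses exist throughout $D$, each entry is a continuous function on $D$ that vanishes at $\infty$. Write $(F*F')(x,y)=\int F(x,x')F'(x',y)\,d\mathrm P(x')$. The resolvent identity reads
\begin{equation}\label{up1}
\Gamma_k'=\Gamma_k-\frac1n\,\Gamma_k*\Gamma_k'.
\end{equation}
With $X=X_{k+1}$, put $e_k=\Gamma_k'(X,X)-X^\top RX$ and $\vartheta_k=(1-e_k/n)^{-1}$. The Schur complement formula gives, for $x,y\in\mathcal S_k$,
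\begin{equation}\label{up2}
\begin{gathered}
\Gamma_{k+1}(x,y)=\Gamma_k'(x,y)+\frac{\vartheta_k}n\Gamma_k'(x,X)\Gamma_k'(X,y),\\
\Gamma_{k+1}(k+1,y)=\vartheta_k\Gamma_k'(X,y),\qquad\Gamma_{k+1}(k+1,k+1)=\vartheta_ke_k .
\end{gathered}
\end{equation}
We compare $\Gamma_k$ with the symmetric kernel $r$ defined by $r(x,y)=x^\top Ry$ on $\HH^2$ and, recursively, by
\[
r(k+1,y)=\vartheta_k\,r(X_{k+1},y)\quad(y\in\mathcal S_k),\qquad r(k+1,k+1)=0 .
\]
Let $E_k=\Gamma_k-r$ and $E_k'=\Gamma_k'-r$. Then $E_0=0$, $e_k=E_k'(X,X)$, and the new entries of $E_{k+1}$ are
\begin{equation}\label{birth}
E_{k+1}(k+1,y)=\vartheta_kE_k'(X,y),\qquad E_{k+1}(k+1,k+1)=\vartheta_ke_k .
\end{equation}

For a kernel $F$ and a function $\psi$ on $\mathcal S_k$, let
\[
\|F\|_4^4=\iint\|F(x,y)\|_*^4\,d\mu_k\,d\mu_k,\quad\|F\|_{\rm d}^2=\int\|F(x,x)\|_*^2\,d\mu_k,\quad\|\psi\|_4^4=\int\|\psi(x)\|_*^4\,d\mu_k .
\]
If $\|\cdot\|$ is either of the two kernel norms, the inequalities of Minkowski and Cauchy--Schwarz give
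\begin{equation}\label{prod}
\|\psi\otimes\psi'\|\le\|\psi\|_4\|\psi'\|_4,\qquad\|F*F'\|\le\|F\|_4\|F'\|_4 .
\end{equation}
Put $\gamma_k=\|\Gamma_k\|_4$ and $\phi_k^2=\|E_k\|_4^2+\|E_k\|_{\rm d}^2$. Let $\bar r_k$ be the norm $\|\cdot\|_4$ on $\mathcal S_k$ of the kernel defined like $r$, with every $\vartheta_l$ replaced by $1$. It increases with $k$, and Lemma~\ref{chain} gives
\begin{equation}\label{rbar}
\E\,\bar r_n^4\le4\,\E\|X_1^\top RX_2\|_*^4\le Cn^2\rho^2,
\end{equation}
where $X_1,X_2$ stand for two independent copies of $X$.

\paragraph{One step.}
Define $\Omega_0=\{\bar r_0^2\le\eta n\}$ and
\[
\Omega_{k+1}=\Omega_k\cap\{\|e_k\|_*\le n/2\}\cap\{\bar r_{k+1}^2\le\eta n\}\cap\{\phi_{k+1}^2\le\eta^2n\}.
\]
If $\|e_k\|_*\le n/2$, then $\|\vartheta_k-1\|_*\le2\|e_k\|_*/n\le1$, so multiplication by $\vartheta_k$ at most doubles the norm. On $\Omega_k$ we thus have
\[
\gamma_k\le4\bar r_k+\phi_k\le5\sqrt{\eta n}.
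\]
For each $z$, the norm $\|G^{1/2}\LL_k^{-1}G^{1/2}\|_F$ is the $L^2(\mathrm P\otimes\mathrm P)$ norm of $\Gamma_k$, which is at most $\gamma_k\le n/2$. Hence $\LL_k'$ is invertible on $\Omega_k$, and $\LL_{k+1}$ is invertible if moreover $\|e_k\|_*\le n/2$. By induction, the events above are well defined. The Neumann series for \eqref{up1} and \eqref{prod} give, on $\Omega_k$ and for both norms,
\begin{equation}\label{primed}
\|\Gamma_k'\|_4\le2\gamma_k,\qquad\|\Gamma_k'-\Gamma_k\|\le\frac{2\gamma_k^2}n,\qquad
\bigl(\E_k\|e_k\|_*^2\bigr)^{1/2}\le\phi_k+\frac{2\gamma_k^2}n\le C\eta\sqrt n .
\end{equation}

When taking conditional expectations we replace $\vartheta_k$ by $1$ on $\{\|e_k\|_*>n/2\}$. This preserves the two bounds on $\vartheta_k$ and changes nothing on $\{\|e_k\|_*\le n/2\}$. Let $\psi=\Gamma_k'(X,\cdot)$, so that $\E_k\|\psi\|_4^4\le16\gamma_k^4$ and $\E_k(\psi\otimes\psi)=\Gamma_k'*\Gamma_k'$. On $\mathcal S_k^2$, the increment $\xi=E_{k+1}-E_k$ and its conditional mean are
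\[
\xi=\frac{\vartheta_k}n\psi\otimes\psi-\frac1n\Gamma_k*\Gamma_k',\qquad
\E_k\xi=\frac1n\E_k\bigl[(\vartheta_k-1)\psi\otimes\psi\bigr]+\frac1n(\Gamma_k'-\Gamma_k)*\Gamma_k' .
\]
By \eqref{prod} and \eqref{primed}, for both norms,
\[
\E_k\|\xi\|^2\le\frac{C\gamma_k^4}{n^2},\qquad\|\E_k\xi\|\le\frac{C(\eta\sqrt n+\gamma_k)\gamma_k^2}{n^2}\le\frac{C\gamma_k^2}{n^{3/2}} .
\]
By \eqref{birth}, the new row and column add $\beta=\frac2n\|\vartheta_kE_k'(X,\cdot)\|_4^4$ to $\|E_{k+1}\|_4^4$, and $\E_k\beta\le\frac{32}n\|E_k'\|_4^4$. The new diagonal entry adds at most $4\|e_k\|_*^2/n$ to each of $\|E_{k+1}\|_4^2$ and $\|E_{k+1}\|_{\rm d}^2$. We apply Lemma~\ref{smoothness} to each norm, with $s=C\gamma_k^2/n$. On $\Omega_k$ we obtain
\begin{equation}\label{onestep}
\E_k\bigl[\phi_{k+1}^2\one_{\{\|e_k\|_*\le n/2\}}\bigr]\le\Bigl(1+\frac Cn\Bigr)\phi_k^2+\frac{C\gamma_k^4}{n^2}\le\Bigl(1+\frac Cn\Bigr)\phi_k^2+\frac{C\bar r_k^4}{n^2},
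\end{equation}
where we used $\gamma_k\le4\bar r_k+\phi_k$ and $\phi_k^2\le n$.

\paragraph{The probability of $\Omega_n$.}
Let $\tilde\phi_0=0$. Put $\tilde\phi_{k+1}=\phi_{k+1}\one_{\{\|e_k\|_*\le n/2\}}$ on $\Omega_k$, and $\tilde\phi_{k+1}=\tilde\phi_k$ outside $\Omega_k$. Iterating \eqref{onestep} and using \eqref{rbar} and \eqref{primed}, we get
\begin{equation}\label{second}
\E\,\tilde\phi_k^2\le Cn\rho^2,\qquad\E\bigl[\one_{\Omega_k}\|e_k\|_*^2\bigr]\le Cn\rho^2 .
\end{equation}
If $\Omega_n$ fails, then $\bar r_n^2>\eta n$, or $\tilde\phi_n^2>\eta^2n$, or $\one_{\Omega_k}\|e_k\|_*>n/2$ for some $k<n$. Markov's inequality gives $\PP(\Omega_n^c)\le C\rho^2/\eta^2$.

\paragraph{The exact solution.}
The entries of $M=Q^0-I$ are $\Gamma_n(k,l)/n$, and its diagonal entries are $E_n(k,k)/n$. On $\Omega_n$, for all $z\in D$,
\[
|M|_4\le\gamma_n/\sqrt n\le1/20,\qquad|\diag M|_2\le\phi_n/\sqrt n\le\eta .
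\]
Lemma~\ref{stab} provides a solution $a^0(z)+t(z)$ of \eqref{system} with $|t(z)|_2\le2\eta$. It is regular, because the derivative of the contraction is the identity plus the Jacobian and has norm at most $1/2$. It is continuous on $D$, because the iterates of the contraction converge uniformly. It equals $(1,\dots,1)$ at $\infty$. Since $D$ is admissible, it coincides with $a(z)$. It is analytic in the interior of $D$ by the implicit function theorem.

\paragraph{The determinant.}
Let $\mathcal D_k$ be the Fredholm determinant of $\LL_k$ with its first block row divided by $z$. Then $\mathcal D_0=\det(I-G/z)$ and $\mathcal D_n=\det(\diag(a^0)-K/z)$. With $A_k=G^{1/2}(\LL_k')^{-1}G^{1/2}$,
\[
\frac{\mathcal D_{k+1}}{\mathcal D_k}=\frac{1-e_k/n}{\det(I-A_k/n)},\qquad\Tr(A_k)=\Tr(GR)+\E_ke_k,\qquad\|A_k\|_F\le2\gamma_k .
\]
If $\|A\|_F\le1/2$, the power series of the logarithm gives $|\log\det(I-A)+\Tr(A)|\le\|A\|_F^2$. On $\Omega_n$ it follows that $\mathcal D_n=\mathcal D_0\exp(\Tr(GR)+\omega_0)$, where $\omega_0$ is continuous on $D$, vanishes at $\infty$, and satisfies
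\[
|\omega_0|\le\frac1n\Bigl\|\sum_{k<n}\one_{\Omega_k}(e_k-\E_ke_k)\Bigr\|_*+\frac1{n^2}\sum_{k<n}\one_{\Omega_k}\|e_k\|_*^2+C\eta .
\]
By \eqref{second} and Lemma~\ref{smoothness}, the first term has second moment at most $C\rho^2$, and the second term has mean at most $C\rho^2$. Let $\Omega$ be the part of $\Omega_n$ where both are at most $\eta$. Then $\PP(\Omega^c)\le C\rho^2/\eta^2$.

Replacing $a^0$ by $a^0+t$ changes $\log\det(\diag(a)-K/z)-\sum_k(a_k-1)$ by
\[
\int_0^1\sum_kt_k\,M(\theta t)_{kk}\,d\theta,
\]
whose modulus is at most $8\eta^2$, since $|\diag M(\theta t)|_2\le\eta+\frac32|t|_2$. Finally, almost surely,
\[
\Tr(GR)-\sum_k(a_k^0-1)=\sum_j\Bigl[\frac{\lambda_j-\bar\lambda_j}{z-\lambda_j}+\frac{\bar\lambda_j}z\Bigr].
\]
So the two sides of \eqref{detexp} have the same exponential. They are continuous along the vertical half-lines and vanish at $\infty$, hence they are equal.

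\paragraph{The resolvent.}
From now on $z$ is fixed and all kernels are evaluated at $z$. For $u\in\HH$, let $b_k^u=\Gamma_k(u,\cdot)$ and $\tilde b_k^u=\Gamma_k'(u,\cdot)$, viewed in $L^4(\mu_k)$ with norm $\|\cdot\|$. By \eqref{kurt}, $\sigma_u:=\|b_0^u\|\le\kappa^{1/4}\|G^{1/2}Ru\|$. By \eqref{up1}, on $\Omega_k$,
\begin{equation}\label{btilde}
\|\tilde b_k^u-b_k^u\|\le\frac{2\gamma_k}n\|b_k^u\|_{L^4(\mathrm P)} .
\end{equation}
On $\mathcal S_k$, the increment of $b_k^u$ is $\xi_k=\frac{\vartheta_k}n\tilde b_k^u(X)\psi-\frac1n(\Gamma_k*\Gamma_k')(u,\cdot)$. H\"older's inequality, \eqref{primed} and \eqref{btilde} give, as for $\xi$ above,
\[
\E_k\|\xi_k\|^2\le\frac{C\eta}n\|b_k^u\|^2,\qquad\|\E_k\xi_k\|\le\frac{C\eta}n\|b_k^u\| .
\]
The new entry adds $|\vartheta_k\tilde b_k^u(X)|^4/n$ to the fourth power of the norm. Applying Lemma~\ref{smoothness} with $s=C\sqrt{\eta/n}\,\|b_k^u\|$ and iterating, we find
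\begin{equation}\label{brow}
\E\bigl[\one_{\Omega_k}\|b_k^u\|^2\bigr]\le C\sigma_u^2 .
\end{equation}
Let $Z_u$ be the maximum over $k<n$ of $\one_{\Omega_k}\bigl(\|b_k^u-b_0^u\|_{L^4(\mathrm P)}+\|\tilde b_k^u-b_0^u\|_{L^4(\mathrm P)}\bigr)$. Split the restriction to $\HH$ of $\sum_{l<k}\one_{\Omega_l}\xi_l$ into a martingale and a sum of conditional means. The maximal inequality of Lemma~\ref{smoothness}, with \eqref{btilde} and \eqref{brow}, yields $\E Z_u^2\le C\eta\sigma_u^2$.

Put $W_k=\tilde b_k^u(X)\tilde b_k^v(X)-b_0^u(X)b_0^v(X)$, where as before $X=X_{k+1}$. By \eqref{up1} and \eqref{up2},
\begin{align*}
n\bigl(\Gamma_{k+1}-\Gamma_k\bigr)(u,v)={}&u^\top R(XX^\top-G)Rv+(W_k-\E_kW_k)\\
&+(\vartheta_k-1)\tilde b_k^u(X)\tilde b_k^v(X)+\E_k\bigl[(\tilde b_k^u-b_k^u)(X)\,\tilde b_k^v(X)\bigr].
\end{align*}
On $\Omega_k$, the modulus of the second line has conditional mean at most $C\sqrt{\eta/n}\,(\sigma_u+Z_u)(\sigma_v+Z_v)$, and
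\[
(\E_k|W_k|^2)^{1/2}\le Z_u(\sigma_v+Z_v)+\sigma_uZ_v .
\]
The last expression has mean at most $C\sqrt\eta\,\sigma_u\sigma_v$. We use the inequality $\E|\sum_kd_k|\le C\,\E(\sum_k\E_k|d_k|^2)^{1/2}$, valid for martingale differences \cite{BG}, with $d_k=\one_{\Omega_k}(W_k-\E_kW_k)$. Summing over $k$, we obtain
\begin{equation}\label{oracle}
\E\Bigl[\one_{\Omega_n}\bigl|\Gamma_n(u,v)-u^\top Rv-u^\top R(\bar G-G)Rv\bigr|\Bigr]\le C\sqrt{\eta/n}\;\sigma_u\sigma_v .
\end{equation}

It remains to pass from $Q^0$ to $Q$. With $T=\diag(t)$ we have $Q-Q^0=-Q^0(T-TQT)Q^0$. By \eqref{end},
\[
u^\top\widehat Rv-\Gamma_n(u,v)=-\frac1n\sum_{k,l=1}^nb_n^u(k)\,(T-TQT)_{kl}\,b_n^v(l).
\]
By \eqref{holder}, $T-TQT$ has norm at most $4\eta$ from $\ell^4$ to $\ell^{4/3}$. This difference is therefore at most $4\eta n^{-1/2}\|b_n^u\|\|b_n^v\|$ in modulus. Together with \eqref{brow} and \eqref{oracle}, this proves \eqref{resexp}.

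\subsection{Proof of Proposition~\ref{lower}}\label{pflower}

We use the classical second moment method. Let $s_j=\lambda_j/(|\lambda_j-\lambda_i|+\delta)$ and $N=\sum_js_j^2$. We choose a finite set $J$ of indices with $\lambda_j>0$ and $\Sigma:=\sum_Js_j^2\ge N/4$, as follows.
\begin{itemize}
\item[(a)] If $\sum_{j\ge i}s_j^2\ge N/2$, which is the case for $i=1$, take $J\subset\{j\ge i\}$ and $x=\lambda_i+\delta$.
\item[(b)] Otherwise take $J=\{j<i:s_j\ge2\}$ and $x=\lambda_i-\delta$. Then $\Sigma\ge N/2-4n\ge N/4$.
\end{itemize}
For independent uniform signs $\varsigma_j$, let $\theta_j=\varsigma_j\sqrt{s_j/\Sigma}$ and $v=\sum_J\sqrt{\lambda_j}\,\theta_jp_j$. Put $G'=G+vv^\top$ in case (a) and $G'=G-vv^\top$ in case (b). In case (b) we have $|\theta|_2^2\le1/2$, so that $G'\ge0$.

The number $v^\top R(x)v$ equals $1$ in case (a) and $-1$ in case (b), so $x$ is an eigenvalue of $G'$. The span of $p_1,\dots,p_{i-1}$ and its orthogonal complement are invariant under $G'$, and only one of them is perturbed. Interlacing on that subspace and the assumption on $\delta$ show that $\lambda_i(G')=x$.

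Interlacing also gives $\lambda_{j+1}(G')\le\lambda_j$ for $j\ge i$ in case (a), and $\lambda_{j-1}(G')\ge\lambda_j$ for $2\le j\le i$ in case (b). The corresponding terms of the sum \eqref{defN} for $G'$ are at most $s_j^2$. The terms on the other side of $x$ are at most $4s_j^2$, and the term of index $i$ is at most $2+2s_i^2$. This proves the last assertion.

It now suffices to show that $\mathcal N(0,G)^{\otimes n}$ is within $1/4$, in total variation, of the average of the laws $\mathcal N(0,G')^{\otimes n}$. Only the coordinates in $J$ matter, and we whiten them. Let $\theta'$ be an independent copy of $\theta$. Since $\sum_J\theta_j^4=1/\Sigma$, we have $\E e^{y\langle\theta,\theta'\rangle}\le e^{y^2/(2\Sigma)}$ for all real $y$.

In case (b), $|\langle\theta,\theta'\rangle|\le1/2$, and a Gaussian integral gives
\[
1+\chi^2=\E\bigl(1-\langle\theta,\theta'\rangle^2\bigr)^{-n/2}\le\E e^{n\langle\theta,\theta'\rangle^2}\le(1-2n/\Sigma)^{-1/2}.
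\]
In case (a), the whitened sample is a standard Gaussian matrix shifted by $\zeta\theta^\top$, where $\zeta\sim\mathcal N(0,I_n)$. Conditioning on $|\zeta|_2^2\le10n$ changes its law by at most $1/10$ in total variation. For the conditioned mixture,
\[
\chi^2=\E e^{\langle\zeta,\zeta'\rangle\langle\theta,\theta'\rangle}-1\le\E\bigl[e^{\langle\zeta,\zeta'\rangle^2/(2\Sigma)}-1\bigr]\le\frac{10}9\Bigl[(1-10n/\Sigma)^{-1/2}-1\Bigr],
\]
where the last step removes the conditioning on $\zeta'$. In both cases the distance is at most $\frac1{10}+\frac12\sqrt{\chi^2}$, which is below $1/4$ when $N/n$ is large enough.

\subsection{Proofs of Propositions~\ref{proj} and~\ref{smooth}}\label{pfpca}

We apply Proposition~\ref{expansion} with $\eta=10^{-4}\sqrt\rho$ to a set $D$ such that $\kappa N(D)/n\le4\rho$. Its event then has probability at least $1-C\rho$. We also use that, by \eqref{kurt},
\begin{equation}\label{lin}
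\E|u^\top R(\bar G-G)Rv|\le\sqrt{\kappa/n}\;\|G^{1/2}Ru\|\,\|G^{1/2}Rv\| .
\end{equation}

For Proposition~\ref{proj}, take $D=\{|\re z-\mu|\le g/4\}\cup\{\infty\}$. The three quantities $N(D)$, $N(\lambda_r,g/4)$ and $N(\lambda_{r+1},g/4)$ are at most $4N(\mu,0)$. By Proposition~\ref{main} we may thus add the condition $|\widehat\mu-\mu|\le g/4$ to the event. On this event $\widehat R(z)-I/z=O(|z|^{-2})$ in $D$, and Cauchy's theorem allows us to replace $\widehat\mu$ by $\mu$ in the definition of $\widehat\Pi_r$. The same integral applied to $R-I/z$ gives $\Pi_r$, and applied to $R(\bar G-G)R$ it gives $\Lambda_r$. We integrate \eqref{resexp} and \eqref{lin} and conclude by the Cauchy--Schwarz inequality, since
\[
\int_{\mathbb R}\|G^{1/2}R(\mu+\ii y)u\|^2dy=\pi\sum_j\frac{\lambda_j\langle u,p_j\rangle^2}{|\lambda_j-\mu|}\le\frac{2\pi\lambda_r}g .
\]

For Proposition~\ref{smooth}, take $D=\{\mu+\ii y:|y|\ge\pi L\}\cup\{\infty\}$, so that $N(D)\le2N(\mu,L)$. The partial fraction expansion of $\tanh$ gives $f(G)=f(0)I-L\sum_k(R(z_k)-I/z_k)$, and also
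\[
L\sum_k\frac\lambda{|z_k-\lambda|^2}=\frac{\lambda\tanh\bigl((\lambda-\mu)/(2L)\bigr)}{2(\lambda-\mu)}\le\frac\lambda{|\lambda-\mu|+L}\le1+\frac\mu L,\qquad\lambda\ge0 .
\]
We sum \eqref{resexp} and \eqref{lin} over the points $z_k$ and conclude in the same way.

\appendix
\section{Norms of order four}\label{app}

This appendix contains the two facts on $L^4$ norms used in Section~\ref{pfexp}. The first one controls a resolvent on a whole admissible set with no logarithmic loss.

\begin{lem}\label{chain}
Let $D$ be admissible. On the continuous functions $f:D\to\mathbb C$ with $f(\infty)=0$, there is a norm $\|f\|_*\in[0,\infty]$, equal to the $\ell^4$ norm of a sequence of linear functionals of $f$, such that
\[
\sup_D|f|\le\|f\|_*,\qquad\|f_1f_2\|_*\le\|f_1\|_*\|f_2\|_*,\qquad\E\|X^\top RX'\|_*^4\le C\kappa^2N(D)^2,
\]
where $X'$ is an independent copy of $X$.
\end{lem}

\begin{proof}
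Let $\varrho(z,z')=\|G(R(z)-R(z'))\|_F$. This is a continuous metric on the compact set $D$, so it defines the usual topology. By Minkowski's inequality, \eqref{kurt} implies $\E\|AX\|^4\le\kappa\|AG^{1/2}\|_F^4$ for any bounded complex operator $A$. Using this twice,
\begin{equation}\label{incr}
\E|X^\top(R(z)-R(z'))X'|^4\le\kappa^2\varrho(z,z')^4 .
\end{equation}

We now bound the packing numbers of $\varrho$. Take distinct finite points $z_1,\dots,z_m\in D$, with $m\ge2$. Let $z_l'$ be a Euclidean nearest neighbour of $z_l$ among them, and let $B_l$ be the open disc of center $z_l$ and radius $|z_l-z_l'|$. A point common to two of these discs sees their centers under an angle larger than $\pi/3$. So no point belongs to more than six discs.

Let $\Delta_j=\dist(\lambda_j,D)$, and let $\Phi_j(z)$ be the point of the unit sphere whose stereographic projection is $(z-\lambda_j)/\Delta_j$. For $z,z'\in D$,
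\[
|\Phi_j(z)-\Phi_j(z')|=\frac{2\Delta_j|z-z'|}{\sqrt{\Delta_j^2+|z-\lambda_j|^2}\sqrt{\Delta_j^2+|z'-\lambda_j|^2}}\ge\Delta_j\Bigl|\frac1{z-\lambda_j}-\frac1{z'-\lambda_j}\Bigr|.
\]
The set $\Phi_j(B_l)$ is a spherical cap whose closure contains $\Phi_j(z_l)$ and $\Phi_j(z_l')$. Its area is thus at least $\frac\pi4|\Phi_j(z_l)-\Phi_j(z_l')|^2$. These areas add up to at most $24\pi$. Multiplying by $\lambda_j^2/\Delta_j^2$ and summing over $j$, we get
\[
\sum_{l=1}^m\varrho(z_l,z_l')^2\le96\,N(D).
\]

Let $D_0=\{\infty\}$, and note that $\varrho(z,\infty)^2\le N(D)$. For $k\ge1$, let $D_k\supset D_{k-1}$ be a maximal subset of $D$ whose mutual distances exceed $2^{-k}N(D)^{1/2}$. The last inequality gives $\#D_k\le C4^k$. Let $\pi_kz$ be a point of $D_{k-1}$ closest to $z$, and define
\[
\|f\|_*=12\Bigl(\sum_{k\ge1}2^k\sum_{z\in D_k}|f(z)-f(\pi_kz)|^4\Bigr)^{1/4}.
\]
The union of the sets $D_k$ is dense and $\sum_{k\ge1}2^{-k/4}<6$. By telescoping, $\sup_D|f|\le\|f\|_*/2$. Submultiplicativity follows from $\|f_1f_2\|_*\le\|f_1\|_*\sup|f_2|+\|f_2\|_*\sup|f_1|$. The moment bound follows from \eqref{incr}, because $\sum_k2^k4^k16^{-k}<\infty$.
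\end{proof}

The first part of the next lemma is the well-known smoothness of $L^4$ \cite{Pin}. The second part allows the underlying measure to grow.

\begin{lem}\label{smoothness}
Let $\|\cdot\|$ be the norm of a complex space $L^4$ or $L^2(\ell^4)$. For a fixed element $F$ and a square integrable random element $\xi$,
\begin{equation}\label{twosmooth}
\E\|F+\xi\|^2\le\|F\|^2+2\|F\|\,\|\E\xi\|+3\,\E\|\xi\|^2 .
\end{equation}
Consequently $\E\max_k\|\sum_{l\le k}d_l\|^2\le12\sum_l\E\|d_l\|^2$ for martingale differences $d_l$. Moreover, suppose that $s\ge0$ and a random variable $\beta\ge0$ satisfy
\[
\E\|\xi\|^2\le s^2,\qquad\|\E\xi\|\le s/\sqrt n,\qquad\E\beta\le32(\|F\|+s)^4/n .
\]
Then $\E\bigl(\|F+\xi\|^4+\beta\bigr)^{1/2}\le(1+C/n)\|F\|^2+Cs^2$.
\end{lem}

\begin{proof}
In $L^4$, the function $q(y)=\|F+y\xi\|^4$ satisfies $q''\le12\,q^{1/2}\|\xi\|^2$ by the Cauchy--Schwarz inequality. Hence $(q^{1/2})''\le6\|\xi\|^2$; if $q$ vanishes somewhere, this is immediate. Taylor's formula gives $\|F+\xi\|^2\le\|F\|^2+l_F(\xi)+3\|\xi\|^2$, where $l_F$ is a real linear form of norm at most $2\|F\|$. The same holds in $L^2(\ell^4)$ by integration. This proves \eqref{twosmooth}, and the maximal inequality follows from Doob's inequality.

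For the last assertion we may assume that $m=\|F\|+s>0$. If $\|F+\xi\|\ge m/2$, then $(\|F+\xi\|^4+\beta)^{1/2}\le\|F+\xi\|^2+2\beta/m^2$. Otherwise $m/2\le\|\xi\|+s$, and we use $\sqrt\beta\le\beta/m^2+m^2/4$. In both cases
\[
\bigl(\|F+\xi\|^4+\beta\bigr)^{1/2}\le\|F+\xi\|^2+2\beta/m^2+(\|\xi\|+s)^2 .
\]
We take expectations and use \eqref{twosmooth} together with $2\|F\|s/\sqrt n\le\|F\|^2/n+s^2$.
\end{proof}

\end{document}
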